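# Limits of Generative Mode Coverage: The Price of the Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong et al. showed that retraining an existing generative model on reweighted data yields a mixture that covers every data point. Their guarantee assumes that the model family approximates *every* distribution. We determine how much of it survives without this assumption. Suppose that training is exact, and compare the coverage obtained by reweighting with that of the best mixture in the family. On $n$ data points, with polynomially many training runs, the worst-case gap is a factor $\Theta(n/\log n)$ for maximum likelihood, $\Theta(\sqrt n)$ for Jensen–Shannon divergence, and $\Theta(\sqrt{n/\log n})$ for total variation. For the $\alpha$-divergence it is $\Theta(n^\alpha)$ when $0<\alpha<1$, and infinite when $\alpha<0$. For reverse KL divergence ($\alpha=0$) it is $1+o(1)$. Thus the loss usually called mode-seeking is optimal for building a covering mixture, while maximum likelihood can fail even when two generators of the family mix to the data distribution exactly. The lower bounds apply to all adaptive randomized reweighting schemes, and we prove matching bounds for much larger budgets as well.

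## 1 Introduction

A generator can be close to the data in a statistical distance and still omit a rare mode. Zhong, Mo, Xiao, Chen and Zheng [1] therefore proposed a pointwise goal. For a target distribution $P$, the *coverage* of a generator $G$ is

$$\operatorname{cov}(G)=\min_x \frac{g(x)}{p(x)}.$$

They proved that constant coverage requires no new training objective. One reweights the data, calls an existing trainer, and mixes the generators it returns.

Their premise is that the generator family $\mathcal G$ approximates every distribution within a small total variation distance $\gamma$. This asks a great deal. For example, every data point must have probability at least $1-\gamma$ under some member of $\mathcal G$. Coverage itself requires only that

$$\psi^*=\max\{\operatorname{cov}(G): G\text{ is a mixture of members of }\mathcal G\}$$

be large. Their premise implies $\psi^*\ge1-\gamma$, by mixing the members just described, so their theorem approximates $\psi^*$ within a constant factor. This suggests a stronger claim: *if the family can cover the data, can reweighting make it do so?*

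**Motivating example.** Let $P$ be uniform on $n$ points, and split the points into two sets by coin flips. Put the uniform distributions on these sets into $\mathcal G$, so that $\psi^*=1$. For every distribution $Q$, also add a partly collapsed generator, which samples from $Q$ with probability $\theta$ and otherwise outputs one fixed point.

Now train by exact maximum likelihood. A reweighting supported on many points almost certainly meets both sets, and then both good generators have likelihood zero. A reweighting supported on few points is fitted better by a collapsed generator. So the good generators are never returned. With $n=10^6$ and $\theta=0.0008$, our proof shows that $10^{24}$ adaptive training runs still leave the coverage below $0.001$, with overwhelming probability.

This example is the worst possible for maximum likelihood, up to a constant factor. Other losses behave very differently.

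| Training loss | Factor lost with a budget of $n^c$ runs, $c\ge4$ fixed |
|---|---|
| Maximum likelihood, and all $\alpha>1$ | $\Theta(n/\log n)$ |
| $\alpha$-divergence, $0<\alpha<1$ | $\Theta(n^\alpha)$ |
| Jensen–Shannon | $\Theta(\sqrt n)$ |
| Total variation | $\Theta(\sqrt{n/\log n})$ |
| Reverse KL ($\alpha=0$) | $1+O(1/n)$ |
| $\alpha$-divergence, $\alpha<0$ | $\infty$ |

### 1.1 A Game Without Best Responses

The game-theoretic view of [1] explains where these rates come from. Write $\langle w,g\rangle=\sum_x w(x)g(x)$. By the minimax theorem,

$$\psi^*=\min_{w\ge0,\ \langle w,p\rangle=1}\ \max_{G\in\mathcal G}\ \langle w,g\rangle. \tag{1}$$

Multiplicative weights can solve this game if we can find a good response $G$ to each $w$. A trainer, however, optimizes a nonlinear function of $g$.

Take the Hellinger loss. Training on $q\propto w$ maximizes $\sum_x\sqrt{w(x)g(x)}$, and training on a point mass maximizes one coordinate of $g$. Let $m$ be the largest payoff found in these $n+1$ runs. For every member of the family, the vector $v=wg$ then satisfies $\max_x v(x)\le m$ and, by Cauchy–Schwarz, $\sum_x\sqrt{v(x)}\le\sqrt{nm}$. Hence

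$$\langle w,g\rangle\le\sqrt{\max_x v(x)}\cdot\sum_x\sqrt{v(x)}\le\sqrt n\,m.$$

These runs therefore supply a best response up to a factor $\sqrt n$.

**Takeaway.** What matters about a loss is how well a few training runs can imitate a linear objective. Our contributions are **i)** lower bounds showing that no reweighting scheme escapes this limitation, and **ii)** algorithms that match them.

## 2 Related Work

The closest work is [1]. Other boosting methods for generative models include AdaGAN [2] and the methods of Grover and Ermon [3] and Cranko and Nock [4]. Their guarantees assume that each new component is good enough. We make no assumption on the quality of fit. Li and Barron [5] and Rosset and Segal [6] also aim at the best mixture in a family, but they change the objective on which a component is trained. Locatello et al. [7] implement a linear step through an entropy-regularized objective. Our positive result for reverse KL uses this standard idea, and we include it for comparison.

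Recent work on combining generators [8] and on mixture density estimation [9] starts from a given list of components. Our difficulty is finding the components. Covers of the simplex in KL divergence are studied by Tang [10] and Compton et al. [9]. We need covers of large radius, with the center in the other argument of the divergence. The usual reading of $\alpha$ as a scale from mode-seeking to mass-covering, described by Minka [11], concerns a single fitted model.

Several of our tools are borrowed. The outer loop is the covering method of Garg and Könemann [12] and Young [13], and we also use the classical analysis of greedy set cover. Property (S2) below is the variational Rényi bound [14]. The use of point masses together with one flat vector resembles the dominating simplex of Ben-Tal, El Housni and Goyal [15]. Hiding a random set from an oracle is a standard technique; see Svitkina and Fleischer [16]. Brieden et al. [17] relate oracle norm maximization to covering the sphere, in the spirit of our Theorem 2. Lower bounds for boosting, such as [18], design an adversarial weak learner, whereas our trainer always returns a global optimum.

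To our knowledge, the factor lost by reweighting had not been determined for any of these losses.

## 3 Algorithm

**Setting.** As in the empirical setting of [1], $P$ is uniform on $[n]$. A family $\mathcal G$ is a compact subset of the probability simplex $\Delta$, with $\psi^*>0$. A *training run* submits a query $Q\in\Delta$ and receives the full probability vector of a minimizer of $\ell(G,Q)$ over $\mathcal G$. It receives nothing if every member has infinite loss.

A reweighting algorithm accesses $\mathcal G$ only through training runs, and it outputs a mixture of generators it has received. Its queries may be adaptive and randomized. Its computation and mixture weights are unrestricted. It is also told some $\xi\in(0,\psi^*]$, which we use only for reverse KL.

**Losses.** We consider total variation (TV), Jensen–Shannon divergence (JS), and the $\alpha$-divergences

$$\ell_\alpha(G,Q)=\frac{1-\sum_x q(x)^\alpha g(x)^{1-\alpha}}{\alpha(1-\alpha)},$$

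with the usual conventions at zero. The limit $\ell_1=D_{\rm KL}(Q\|G)$ is maximum likelihood, and the limit $\ell_0=D_{\rm KL}(G\|Q)$ is reverse KL. The Hellinger loss is $\alpha=1/2$.

**Algorithm overview.** Algorithm 1 records the coverage $c(x)$ accumulated at each point and emphasizes the points that lag behind.

> **Algorithm 1.** Parameter: $\varepsilon\in(0,1]$.
> 1. Set $K=\lceil\varepsilon^{-2}\ln(en)\rceil$ and $c\equiv0$.
> 2. While $U=\{x:c(x)<K\}$ is nonempty, repeat Lines 3–5.
> 3. Set $w(x)\propto e^{-\varepsilon c(x)}\mathbb 1(x\in U)$, normalized so that $\langle w,p\rangle=1$.
> 4. *Search* for a generator $G$ with large $\langle w,g\rangle$.
> 5. Store $G$ with weight $a=1/\max_{x\in U}ng(x)$, and set $c\leftarrow c+ang$.
> 6. Output the mixture of the stored generators, with normalized weights.

**Search.** For $\alpha>0$, fix a finite set $\Pi\subset\Delta$ of *probes*. Condition each $\pi\in\Pi$ on $U$, skipping it if $\pi(U)=0$, and train on

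$$q(x)\propto\pi(x)\,w(x)^{(1-\alpha)/\alpha},\qquad x\in U. \tag{2}$$

Keep the returned generator with the largest $\langle w,g\rangle$. For $\alpha=0$, train once on $q\propto e^{\lambda w}$, where $\lambda=\ln n/(\varepsilon\xi)$. For TV and JS we use a greedy variant, given in Appendix A.4.

## 4 Theoretical Analysis

### 4.1 Preliminaries

**Notation.** An algorithm has *ratio* $\rho$ if its output has coverage at least $\psi^*/\rho$ with probability at least $1/2$, for every family, every valid $\xi$, and every way of breaking ties. The *price* $\rho_\ell(n,R)$ is the infimum of the ratios of algorithms that always stop within $R$ runs.

Throughout, the loss is fixed and constants may depend on it. We take $n$ sufficiently large and $n^4\le R\le e^n$. We write

$$L=\ln R,\qquad \Lambda=\ln(en/L),\qquad s=L/\Lambda,$$

so that $1\le s\le L$. Polynomial budgets have $s=\Theta(1)$. The uniform distribution on a set $A$ is $P_A$, and $e_1$ is the point mass at $1$.

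**Scores.** For $\pi\in\Delta$ and a vector $v\ge0$, define the *score* $\Phi_\pi(v)$ as follows, with all sums over the support of $\pi$:

$$\Phi_\pi(v)=\begin{cases}\big(\sum\pi^\alpha v^{1-\alpha}\big)^{1/(1-\alpha)}&\alpha>0,\ \alpha\ne1,\\ \exp\sum\pi\ln(v/\pi)&\alpha=1,\\ \sum\min(\pi,v)&\text{TV},\\ h^{-1}\big(\sum\pi\,h(v/\pi)\big)&\text{JS}.\end{cases}$$

Here $h(t)=(1+t)\ln(1+t)-t\ln t$ is concave and strictly increasing, with $h(0)=0$. For $\alpha\ge1$, the score is zero if $v$ vanishes anywhere on the support of $\pi$.

Each of these losses is a strictly decreasing function of $\Phi_q(g)$. For instance, TV equals $1-\Phi$ and JS equals $\ln2-h(\Phi)/2$. So training maximizes the score. Monotonicity and Jensen's inequality give two properties:

- **(S1)** If $v\ge\theta\pi$ pointwise and $0\le\theta\le1$, then $\Phi_\pi(v)\ge\theta$.
- **(S2)** $\Phi_\pi(v)\le\sum_{x\in\operatorname{supp}\pi}v(x)$.

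**$\rho$-nets.** For $\alpha>0$, the score is homogeneous of degree one in $v$. We call $\Pi\subset\Delta$ a *$\rho$-net* if every $\nu\in\Delta$ has some $\pi\in\Pi$ with $\Phi_\pi(\nu)\ge1/\rho$. Equivalently, the Rényi divergence $D_\alpha(\pi\|\nu)$ is at most $\ln\rho$. Let $N_\alpha(n,\rho)$ be the smallest size of a $\rho$-net.

### 4.2 The Price of Each Loss

We begin with the upper bounds, which are proved in Appendix A. The first two lemmas turn a net into a coverage guarantee.

**Lemma 1.** *If every search finds $\langle w,g\rangle\ge m>0$, then Algorithm 1 stops within $nK$ rounds and has coverage at least $m/(1+\varepsilon)^2$.*

**Lemma 2.** *For $\alpha>0$, a search with a $\rho$-net finds $\langle w,g\rangle\ge\psi^*/\rho$. For $\alpha=0$, the search finds $\langle w,g\rangle\ge(1-\varepsilon)\psi^*$.*

The next two lemmas show what fits within the budget.

**Lemma 3.** *There is a $\rho$-net of size at most $\sqrt R$, with $\rho=O(n/L)$ for $\alpha\ge1$ and $\rho=O((n/s)^\alpha)$ for $0<\alpha<1$.*

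**Lemma 4.** *The price is $O(\sqrt{n/L}+\ln n)$ for TV and $O(\sqrt{n/s}+\ln n)$ for JS.*

The lower bounds are proved in Appendix B. They use the partly collapsed generators of the motivating example,

$$\mathcal D_\theta=\{\theta q+(1-\theta)e_1:q\in\Delta\},\qquad 0<\theta<1.$$

These generators score at least $\theta$ on every query, so they conceal any generator that scores less.

**Lemma 5.** *Let the loss be TV, JS, or $\ell_\alpha$ with $\alpha>0$. Break ties by any rule that depends only on the query and the set of minimizers. Fix an algorithm's random seed and $\xi=1$, and let $\Pi$ be the set of its queries on $\mathcal D_\theta$. If a finite set $\mathcal H\subset\Delta$ has $\Phi_\pi(\nu)<\theta$ for all $\pi\in\Pi$ and $\nu\in\mathcal H$, then the output on $\mathcal D_\theta\cup\mathcal H$ has coverage at most $\theta n/(n-1)$.*

We hide the blocks of a random partition. The number of blocks must be tuned to the loss: large blocks score well on flat queries, and small blocks score well on concentrated ones.

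**Lemma 6.** *Suppose that $n/L$ exceeds a sufficiently large constant. Choose $k$ and $\theta$ from the table, where $C_\alpha$ is a suitable constant.*

| Loss | $k$ | $\theta$ |
|---|---|---|
| $\alpha\ge1$ | $2$ | $13L/n$ |
| $0<\alpha<1$ | $\lceil(n/s)^{1-\alpha}\rceil$ | $C_\alpha(s/n)^\alpha$ |
| TV | $\lceil\sqrt{n/L}\rceil$ | $8\sqrt{L/n}$ |
| JS | $\lceil\sqrt{n/s}\rceil$ | $352/k$ |

*Let $A$ contain each point independently with probability $1/k$. Then, for every $\pi\in\Delta$,*

$$\Pr\big[\,|A|\ge n/(2k)\ \text{ and }\ \Phi_\pi(P_A)\ge\theta\,\big]\le2e^{-2L}.$$

For $\alpha\le0$, a different family hides a single point completely.

**Lemma 7.** *Let $\alpha<0$. There is $c_\alpha>0$ such that every algorithm with at most $e^{c_\alpha n}$ runs has coverage zero, with probability $1-o(1)$, on some family in which $P$ is a mixture of two members. The same holds for $\alpha=0$ if every nonzero probability in a query must be at least $e^{-n/200}$.*

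Together, the lemmas give our main theorem (proved in Appendix C.1).

**Theorem 1.** *For $n^4\le R\le e^n$,*

$$\rho_\ell(n,R)=\begin{cases}\Theta(n/L)&\alpha\ge1,\\ \Theta((n/s)^\alpha)&0<\alpha<1,\\ 1+O(1/n)&\alpha=0,\\ \infty&\alpha<0,\ \text{if }L\le c_\alpha n,\\ \Theta(\sqrt{n/L})&\text{TV, if }L\le n/\ln^2n,\\ \Theta(\sqrt{n/s})&\text{JS, if }L\le n/\ln^2n.\end{cases}$$

*The upper bounds are attained by deterministic algorithms. The lower bounds hold even when $P$ is exactly a mixture of members of the family.*

For $\alpha>0$ we can remove the constant factors in the ratio. Every successful algorithm yields a net, so the number of training runs is essentially a covering number (proved in Appendix C.2).

**Theorem 2.** *Let $\alpha>0$ and $\rho>1$. Ratio $(1+\varepsilon)^2\rho$ is attainable with $nK\cdot N_\alpha(n,\rho)$ runs. Conversely, an algorithm with ratio $\rho$ needs*

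$$\Omega\!\left(\frac{N_\alpha\big(n,\ \rho(1-1/n)^{-3}\big)}{n^2\ln n}\right)\ \text{runs.}$$

### 4.3 Insights from the Bounds

**The premise of [1].** The family $\mathcal D_\theta$ approximates every distribution within total variation $\gamma=1-\theta$, and Lemma 6 remains true when $\theta$ is increased. So fix any $\gamma\in(0,1)$ and any algorithm with $e^{o(n)}$ runs. There is a family that satisfies the premise of [1] and has $\psi^*=1$, on which exact TV training yields coverage at most $(1-\gamma)n/(n-1)$ with probability $1-o(1)$. In the worst case, reweighting is limited by how well the family fits arbitrary distributions, however well it can represent the actual data.

**Few components.** For $0<\alpha<1$, the ratio need not depend on $n$ if a small mixture covers the data. Suppose that $\sum_{i=1}^k\lambda_iG_i$ has coverage $\psi$, and search with the single probe $\pi=wp$. Since $\sum_i\lambda_iwg_i\ge\psi\pi$, subadditivity of $t^{1-\alpha}$ gives

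$$\psi^{1-\alpha}\le\sum_i\lambda_i^{1-\alpha}\Phi_\pi(wg_i)^{1-\alpha}\le k^\alpha\max_i\Phi_\pi(wg_i)^{1-\alpha}.$$

By (3) in Appendix A.2 and Lemma 1, the coverage is at least $\psi k^{-\alpha/(1-\alpha)}/(1+\varepsilon)^2$. The parameters of Lemma 6 show that this exponent is optimal. In the motivating example, Hellinger training thus reaches coverage almost $1/2$, where maximum likelihood reaches $O(L/n)$.

**The cost of reverse KL.** Our algorithms for $\alpha>0$, TV and JS in Theorem 1 use only queries whose nonzero probabilities are at least $n^{-O(1)}$. The reverse KL algorithm uses exponentially small probabilities, and Lemma 7 shows that it must. If the weights are restricted to a polynomial range, a small positive $\alpha$ is better than $\alpha=0$.

**Search is the obstacle.** For $\alpha>0$, finite $\rho$-nets exist for every $\rho>1$, by rounding to a fine grid. Some reweightings therefore do produce a nearly optimal mixture. The lower bounds say that they cannot be found within the budget.

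## 5 Conclusion

The coverage guarantee of [1] does not extend to all families that are able to cover the data. We have determined the resulting gap, up to constants, for the $\alpha$-divergences, total variation and Jensen–Shannon divergence. These are worst-case results about mixtures, and our algorithms assume exact training and exact densities. We do not claim that a particular neural architecture contains our hard families. For TV and JS, an additive $O(\ln n)$ gap remains when $\ln R>n/\ln^2n$.

---

# Supplementary Document

## A Upper Bounds

### A.1 Proof of Lemma 1

Each round increases $c(x)$ by exactly $1$ at some $x\in U$. This happens at most $K$ times for each point, so there are at most $nK$ rounds.

In a given round, let $Y=\sum_{x\in U}e^{-\varepsilon c(x)}$. Let $Y'$ be the same sum, over the same $U$, after the update. The increments $z=ang(x)$ lie in $[0,1]$ on $U$, where $e^{-\varepsilon z}\le1-(1-e^{-\varepsilon})z$. Since $w(x)=ne^{-\varepsilon c(x)}/Y$ on $U$,

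$$Y'\le Y\big(1-(1-e^{-\varepsilon})a\langle w,g\rangle\big)\le Y\exp\Big(-\frac{\varepsilon am}{1+\varepsilon}\Big).$$

Initially $Y=n$, and the next round's $Y$ is at most $Y'$. In the last round, $Y'\ge e^{-\varepsilon(K+1)}$. The total stored weight $W$ therefore satisfies

$$\frac{\varepsilon mW}{1+\varepsilon}\le\ln n+\varepsilon(K+1)\le\varepsilon(1+\varepsilon)K.$$

The output has coverage $\min_xc(x)/W\ge K/W\ge m/(1+\varepsilon)^2$. ∎

### A.2 Proof of Lemma 2

Let $G^\circ$ maximize $\langle w,g\rangle$ over $\mathcal G$, with value $M$. By (1), $M\ge\psi^*$.

Suppose $\alpha>0$. For $\pi$ supported on $U$ and $q$ as in (2), substitution shows that $\Phi_q(g)$ is a positive multiple of $\Phi_\pi(wg)$, with a factor independent of $g$. By (S2), the returned generator $G$ satisfies

$$\langle w,g\rangle\ge\Phi_\pi(wg)=\max_{G'\in\mathcal G}\Phi_\pi(wg'). \tag{3}$$

The distribution $\nu=wg^\circ/M$ is supported on $U$, and some probe has $\Phi_\pi(\nu)\ge1/\rho$. Conditioning this probe on $U$ does not lower its score. Indeed, for $\alpha<1$ it multiplies the defining sum by $\pi(U)^{-\alpha}$, and for $\alpha\ge1$ a positive score already forces $\pi(U)=1$. By homogeneity, (3) is at least $M/\rho$.

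Suppose $\alpha=0$. Up to a constant, the loss is $-H(g)-\lambda\langle w,g\rangle$, where the entropy $H(g)$ lies in $[0,\ln n]$. Its minimizer has $\langle w,g\rangle\ge M-\ln n/\lambda\ge(1-\varepsilon)\psi^*$. ∎

### A.3 Proof of Lemma 3

For a finite set $S$ and an integer $b\ge1$, define the grid

$$\Gamma_b(S)=\{z/\|z\|_1:\ z\in\mathbb Z_{\ge0}^S,\ 1\le\|z\|_1\le2b\}.$$

It has fewer than $\binom{|S|+2b}{2b}$ elements, which is at most $8^b$ if $|S|\le b$.

**Rounding.** *If $|S|\le b$ and $\sigma=\nu(S)>0$, then some $\pi\in\Gamma_b(S)$ satisfies $\nu\ge(\sigma/2)\pi$.* To see this, take $z=\lfloor2b\nu/\sigma\rfloor$ on $S$. Then $b\le\|z\|_1\le2b$ and $\nu\ge\sigma z/(2b)$.

**Case $\alpha\ge1$.** Let $b=\lfloor L/9\rfloor$. Split $[n]$ into $\lceil n/b\rceil$ sets of size at most $b$, and take the union of their grids. Its size is at most $n8^b\le\sqrt R$. Any $\nu$ gives one of the sets mass at least $b/(2n)$. Rounding and (S1) then give a score of at least $b/(4n)$.

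**Case $0<\alpha<1$.** Let $b=\max(1,\lfloor s/30\rfloor)$ and $\Pi=\Gamma_b([n])\cup\{P\}$. If $b=1$, then $|\Pi|\le n^2\le\sqrt R$. Otherwise, since $en/s=\Lambda e^\Lambda$,

$$\ln|\Pi|\le2b\ln\frac{3en}{2b}\le\frac s{15}(\ln45+\Lambda+\ln\Lambda)\le\frac L2.$$

Given $\nu$, let $S$ consist of its $b$ largest coordinates. Put $\sigma=\nu(S)$ and $t=(b/n)^\alpha$. If $\sigma\ge t/2$, rounding gives a score of at least $t/4$. Otherwise we use the probe $P$. Since $\nu\le\sigma/b$ outside $S$,

$$\Phi_P(\nu)^{1-\alpha}\ge(1-\sigma)\Big(\frac b{n\sigma}\Big)^\alpha\ge(t/2)^{1-\alpha}.$$

Thus $\Pi$ is a $4(n/b)^\alpha$-net. ∎

### A.4 Proof of Lemma 4

We first record two facts about $h$:

$$h(t)=t\,h(1/t)\quad(t>0),\qquad h(td)/d\ge h(t/d)\quad(0<t\le1\le d). \tag{4}$$

The first is a direct calculation. It shows that $\kappa(t)=h(t)/\sqrt t$ satisfies $\kappa(t)=\kappa(1/t)$. Moreover, $\kappa$ is nondecreasing on $(0,1]$, because concavity of the logarithm gives

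$$2th'(t)-h(t)=-t\ln t-(1-t)\ln(1+t)\ge-\ln\big(t^2+(1-t)(1+t)\big)=0.$$

Since $t/d\le\min(td,1/(td))$, we get $\kappa(t/d)\le\kappa(td)$. This is the second fact.

**Search.** Fix a set $U$ of size $u\ge1$. Let $G^\circ$ maximize $G(U)$ over $\mathcal G$, with value $m\ge\psi^*u/n$. Take $b=\lfloor L/9\rfloor$ for TV and $b=\max(1,\lfloor s/30\rfloor)$ for JS, and put $F(u)=4(1+\sqrt{u/b})$.

We give at most $\sqrt R$ queries supported on $U$, one of which has $\Phi_\pi(g^\circ)\ge m/F(u)$. By (S2), the best generator returned then satisfies

$$nG(U)\ge\psi^*u/F(u). \tag{5}$$

*TV.* Let $d=\lceil\sqrt{u/b}\rceil$. Split $U$ into at most $d$ groups, each consisting of at most $b$ cells of at most $d$ points. For each group, take every $\bar\pi$ in the grid $\Gamma_b$ on its cells, and spread $\bar\pi(C)$ uniformly over each cell $C$. This gives at most $n8^b\le\sqrt R$ queries.

Some group has $G^\circ$-mass at least $m/d$. Rounding gives $\bar\pi$ with $G^\circ(C)\ge m\bar\pi(C)/(2d)$ for all cells of that group. The corresponding query satisfies

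$$\sum_{x\in C}\min(g^\circ(x),\pi(x))\ge\min\big(G^\circ(C),\bar\pi(C)/d\big)\ge\frac{m\bar\pi(C)}{2d}.$$

Summing over cells gives a score of at least $m/(2d)$.

*JS.* Query $\Gamma_b(U)\cup\{P_U\}$, whose size was bounded in A.3. Let $d=\max(1,\sqrt{u/b})$, and let $S$ consist of the $\min(b,u)$ largest coordinates of $g^\circ$ in $U$. If $G^\circ(S)\ge m/(2d)$, rounding gives a score of at least $m/(4d)$.

Otherwise $u>b$, the set $U\setminus S$ has mass at least $m/2$, and $ug^\circ(x)\le md/2$ on that set. Concavity of $h$ and (4) give

$$h\big(\Phi_{P_U}(g^\circ)\big)\ge\frac1u\sum_{x\in U\setminus S}\frac{ug^\circ(x)}{md/2}\,h(md/2)\ge\frac{h(md/2)}d\ge h\Big(\frac m{2d}\Big).$$

**Greedy covering.** Start with demands $r(x)=1$. In each round, let $U=\{x:r(x)>0\}$ and find $G$ satisfying (5). Increase its weight $a$ from zero, lowering each demand in $U$ by $ang(x)$, until one more demand reaches zero. There are at most $n$ rounds, so the budget is respected.

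While the total demand lies in $(j-1,j]$, we have $u\ge j$. Since $u/F(u)$ is increasing, the total demand then falls at rate at least $\psi^*j/F(j)$ per unit of weight. The total weight is therefore

$$W\le\frac1{\psi^*}\sum_{j=1}^n\frac{F(j)}j\le\frac{4\ln(en)+8\sqrt{n/b}}{\psi^*}.$$

The normalized mixture has coverage at least $1/W$. ∎

## B Lower Bounds

### B.1 Proof of Lemma 5

By (S1), on every query some member of $\mathcal D_\theta$ scores at least $\theta$. Adding $\mathcal H$ therefore leaves the set of minimizers unchanged for every query in $\Pi$. By induction on the runs, the executions on $\mathcal D_\theta$ and $\mathcal D_\theta\cup\mathcal H$ coincide. The output is a mixture of members of $\mathcal D_\theta$, so it gives total mass at most $\theta$ to the points $2,\dots,n$. ∎

### B.2 Proof of Lemma 6

We use the following Chernoff bound. If $Z$ is a sum of independent variables in $[0,\beta]$ and $\mathbb EZ\le\mu$, then for $z>0$,

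$$\Pr[Z\ge z]\le(e\mu/z)^{z/\beta}. \tag{6}$$

Put $\tau=2k/n$. When $|A|\ge n/(2k)$, every coordinate of $P_A$ is at most $\tau$. Since $n/L$ is large, we may assume $\Lambda\ge e$. Then

$$\Lambda\le\ln(n/s)=\Lambda-1+\ln\Lambda\le2\Lambda. \tag{7}$$

**Case $\alpha\ge1$.** If $|\operatorname{supp}\pi|\le3L$, then (S2) bounds the score by $3L\tau=12L/n$. Otherwise the score is zero unless $\operatorname{supp}\pi\subseteq A$. That event has probability at most $2^{-3L}\le e^{-2L}$.

**Case $0<\alpha<1$.** Let $C=4/(\alpha(1-\alpha))\ge16$. By (7), $s\ln k\ge(1-\alpha)L$. Call $x$ *heavy* if $\pi(x)>1/(s\sqrt k)$, and *light* otherwise.

The expected number of heavy points in $A$ is at most $s/\sqrt k$. By (6), this number reaches $Cs$ with probability at most $k^{-Cs/2}\le e^{-2L}$. When it is smaller, Hölder's inequality bounds the heavy part of $\sum_{x\in A}\pi(x)^\alpha$ by $(Cs)^{1-\alpha}$.

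The light part has terms at most $(s\sqrt k)^{-\alpha}$ and mean at most $n^{1-\alpha}/k\le s^{1-\alpha}$. By (6), it reaches $Cs^{1-\alpha}$ with probability at most

$$\exp(-Csk^{\alpha/2})\le\exp\big(-\tfrac12C\alpha s\ln k\big)\le e^{-2L}.$$

Outside these two events, $\sum_{x\in A}\pi(x)^\alpha\le2Cs^{1-\alpha}$. Hence

$$\Phi_\pi(P_A)\le(2C)^{1/(1-\alpha)}\tau s\le4(2C)^{1/(1-\alpha)}(s/n)^\alpha.$$

We take $C_\alpha=5(2C)^{1/(1-\alpha)}$.

**TV.** The score is at most $Z=\sum_{x\in A}\min(\pi(x),\tau)$. This sum has mean at most $1/k\le\sqrt{L/n}$ and terms at most $\tau\le4/\sqrt{nL}$. By (6),

$$\Pr\big[Z\ge8\sqrt{L/n}\big]\le(e/8)^{2L}\le e^{-2L}.$$

**JS.** Put $t_x=\pi(x)/\tau$ and $Z=\sum_{x\in A}h(t_x)$. Monotonicity and the symmetry in (4) give $h(\Phi_\pi(P_A))\le\tau Z$.

We claim that $e^{h(t)}-1\le6t+3h(t)$ for all $t\ge0$. For $t\ge1$, we have $e^{h(t)}=(1+t)(1+1/t)^t\le2et$. For $t\le1$, we have $h(t)\le\ln4$, and convexity gives $e^{h(t)}-1\le3h(t)$.

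The $t_x$ have average $1/(2k)$. Using concavity of $h$ and the bound $h(t)\le t(1+\ln(1+1/t))$, we obtain

$$\ln\mathbb Ee^Z\le\frac1k\sum_x\big(e^{h(t_x)}-1\big)\le\frac nk\Big(\frac3k+3h\Big(\frac1{2k}\Big)\Big)\le\frac n{k^2}\Big(\frac92+\frac32\ln(1+2k)\Big)\le9L.$$

The last step uses $n/k^2\le s$ and $\ln(1+2k)\le\ln5+\Lambda$, which follows from (7). By Markov's inequality, $Z<11L$ except with probability $e^{-2L}$. In that case, since $k^2\le4n/s$,

$$h(\Phi_\pi(P_A))<22kL/n\le88\Lambda/k.$$

As $n/L$ is large, we may assume $k\ge352^2$. Then (7) gives

$$h(\theta)\ge\theta\ln(1/\theta)\ge\frac{176\ln k}k\ge\frac{88\Lambda}k.$$

So $\Phi_\pi(P_A)<\theta$. ∎

### B.3 Proof of Lemma 7

Let $\mathcal E=\{g\in\Delta:g(1)=0\}$. Let $A$ contain point $1$, and each other point independently with probability $1/2$. The hard family is $\mathcal E\cup\{P_A\}$. In it, $P$ is a mixture of $P_A$ and a member of $\mathcal E$.

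Fix the algorithm's seed, take $\xi=1$, and break ties as in Lemma 5. Consider the queries made on $\mathcal E$ alone, which are independent of $A$. We show that, with probability $1-o(1)$, adding $P_A$ changes no answer. The output then gives point $1$ probability zero, and averaging over the seed yields a fixed $A$ as required.

We may assume $|A|\ge n/3$. The query $e_1$ returns nothing on either family. For any other query $q$, let $z=1-q(1)>0$, and let $q'\in\mathcal E$ be $q$ conditioned on $x\ne1$. For a constant $\eta>0$ chosen below, define

$$B=\{x\in A\setminus\{1\}:q'(x)\le1/(\eta n)\}.$$

At most $\eta n+1$ points of $A$ lie outside $B$, so $P_A(B)\ge1-4\eta$ for large $n$. Hoeffding's inequality gives $\Pr[Q'(B)>3/4]\le e^{-\eta n/8}$. With $c_\alpha=\eta/16$, all queries therefore have $Q'(B)\le3/4$ with probability $1-o(1)$. It remains to check that $q'$ then has strictly smaller loss than $P_A$.

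**Case $\alpha=-\beta<0$.** Training minimizes $J(g)=\sum_xg(x)^{1+\beta}q(x)^{-\beta}$, and $J(q')=z^{-\beta}$. By Jensen's inequality on $B$,

$$J(P_A)\ge P_A(B)^{1+\beta}Q(B)^{-\beta}\ge(1-4\eta)^{1+\beta}(4/3)^\beta z^{-\beta}.$$

This exceeds $z^{-\beta}$ when $\eta$ is small enough in terms of $\beta$.

**Case $\alpha=0$.** Take $\eta=1/32$ and $a=1/|A|\le3/n$. The loss of $q'$ is $\ln(1/z)\le n/200$. Pinsker's inequality applied to $B$ gives $D_{\rm KL}(P_{A\setminus\{1\}}\|Q')\ge2(7/8-3/4)^2=1/32$. With $H_2$ denoting binary entropy, the chain rule yields

$$D_{\rm KL}(P_A\|Q)-\ln\frac1z\ge\frac{1-a}{32}-H_2(a)-a\ln\frac1z\ge\frac1{32}-\frac3{200}-o(1)>0.\qquad∎$$

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

**Upper bounds.** For $\alpha>0$, run Algorithm 1 with $\varepsilon=1$ and the net of Lemma 3. It makes at most $n\lceil\ln(en)\rceil\sqrt R\le R$ runs, and has ratio $4\rho$ by Lemmas 1 and 2. For $\alpha=0$, take $\varepsilon=1/n$. There are at most $nK\le n^4$ runs, and the ratio is $(1+\varepsilon)^2/(1-\varepsilon)$. For TV and JS, apply Lemma 4 and note that $\ln n\le\sqrt{n/L}\le\sqrt{n/s}$ in the stated range.

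**Lower bounds.** The price is always at least $1$, and Lemma 7 handles $\alpha<0$. For $\alpha>0$, TV and JS, the claimed rates are bounded when $n/L$ is bounded. So we may assume that Lemma 6 applies, and we take its $k$ and $\theta<1$.

Assign each point independently and uniformly to one of $k$ blocks $A_1,\dots,A_k$. The ratio $n/k$ is at least a fixed positive power of $n$. Hence all blocks have size at least $n/(2k)$, except with probability at most $ke^{-n/(8k)}=o(1)$. Let $\mathcal H=\{P_{A_1},\dots,P_{A_k}\}$. Since $P=\sum_i(|A_i|/n)P_{A_i}$, the family $\mathcal D_\theta\cup\mathcal H$ has $\psi^*=1$.

The algorithm's queries on $\mathcal D_\theta$ are independent of the partition. By Lemma 6, the hypothesis of Lemma 5 fails with probability at most $o(1)+2kRe^{-2L}=o(1)$. So for some fixed partition, the coverage is at most $\theta n/(n-1)$ with probability $1-o(1)$ over the seed. The price is therefore $\Omega(1/\theta)$. ∎

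### C.2 Proof of Theorem 2

The first claim follows from Lemmas 1 and 2.

For the converse, consider an algorithm with ratio $\rho$ and any budget $R'$. Let $\theta=(1-1/n)^2/\rho$, and let $\Pi$ be its random set of queries on $\mathcal D_\theta$ with $\xi=1$.

Given $\nu\in\Delta$, let $\mathcal H$ consist of the $n$ cyclic shifts of $\nu$. Their average is $P$, so the algorithm must reach coverage $1/\rho>\theta n/(n-1)$ on $\mathcal D_\theta\cup\mathcal H$ with probability at least $1/2$. Scores are invariant under permuting both arguments. By Lemma 5, with probability at least $1/2$, some cyclic shift $\pi$ of a member of $\Pi$ therefore has $\Phi_\pi(\nu)\ge\theta$.

Now let

$$V=\{z/\|z\|_1:\ z\in\{0,\dots,n^2\}^n,\ z\ne0\},\qquad j=\lceil n\log_2(n^2+1)\rceil.$$

Take $j$ independent copies of $\Pi$, together with all their cyclic shifts. Since $|V|2^{-j}<1$, some outcome is a set of at most $njR'$ probes that attains a score of at least $\theta$ on every member of $V$.

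Finally, every $\nu\in\Delta$ satisfies $\nu\ge(1-1/n)\nu'$ for some $\nu'\in V$, namely the normalization of $\lfloor n^2\nu\rfloor$. By monotonicity and homogeneity, the probes form a $\rho(1-1/n)^{-3}$-net. Thus $N_\alpha(n,\rho(1-1/n)^{-3})\le njR'$. ∎
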